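# CONFIDENCE CORRIDORS NARROWER THAN THE ORACLE FOR THE MEAN OF LONGITUDINAL IMAGES WITH POWER-LAW MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference for the mean of $n$ dependent images is usually judged against an oracle, the average of the complete noise-free images. We show that a feasible estimator can converge faster than this oracle, although the series has short memory and positive long-run variance. The images follow a functional moving average with coefficients of order $j^{-\rho}$ and are densely observed, with noise, at polynomially many pixels $N$. Suppose that the innovations have known finite dimension, that the coefficients are asymptotically a power law with $1<\rho<2$, and that their limiting spatial patterns and the long-run loadings are jointly linearly independent. When $N/n^{2\rho-2}\to\infty$, we estimate the dependence from the data and construct an asymptotically exact simultaneous confidence corridor. Suitably tuned, it has width of order $\{\sqrt n\log(N/n^{2\rho-2})\}^{-1}$, and this rate is minimax. For Gaussian moving averages of any rank and any $\rho>1$, the oracle width is optimal if $N=o(n^{2\rho-2})$. Beyond that threshold no rate is faster than $(Nn^3)^{-1/(4\rho+2)}$, a bound that is sharp up to logarithms for sufficiently smooth means.

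*Key words and phrases:* Analytic continuation, functional time series, imaging data, minimax rate, oracle efficiency, phase transition.

## 1. Introduction

Satellites and scanners deliver long sequences of images of one object, often with many more pixels than time points. A basic task is to draw a simultaneous confidence corridor (SCC) for the mean image. With $n$ images recorded at pixels $x_1,\dots,x_N$ of a planar domain $\Omega$, the data are

$$Y_{t,i}=m(x_i)+\xi_t(x_i)+\sigma(x_i)\varepsilon_{t,i},\qquad 1\le t\le n,\quad 1\le i\le N, \tag{1.1}$$

where $m$ is the mean, $\{\xi_t\}$ is a centred stationary series of fields, and the $\varepsilon_{t,i}$ are measurement errors.

Hu and Li (2024), following Li and Yang (2023), took $\{\xi_t\}$ to be a functional moving average with diagonal operators and coefficients $O(j^{-\rho})$, $\rho>1$. Their spline estimator is within $o_p(n^{-1/2})$ of the oracle $\overline m=m+n^{-1}\sum_t\xi_t$, and their Remark 4 regards the rate $n^{-1/2}$ as optimal.

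The same benchmark underlies Cao, Yang and Todem (2012) and Wang et al. (2020). For independent curves, Cai and Yuan (2011) and Berger, Hermann and Holzmann (2024) proved that the minimax rate stops at $n^{-1/2}$ once the design is dense. For images with $s$ derivatives this happens near $N=n^{1/s}$. Results for stationary series, such as Dette, Kokot and Aue (2020) and Dette and Hu (2026), reach the same rate.

Classical theory supports this benchmark. In finite dimensions the sample mean is efficient if the spectral density is continuous and nonsingular (Grenander, 1954; Rosenblatt, 1956). The familiar faster rates for scalar series arise when the spectral density vanishes at zero; see Adenstedt (1974) and the survey of Ginovyan (2026).

We show that, without the diagonal restriction, there is a second phase transition at $N=n^{2\rho-2}$. Beyond it, additional pixels can be worth more than observing the $n$ images perfectly and averaging them. Consider

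$$\xi_t(x)=a_0(x)\zeta_t+b(x)\sum_{j\ge1}j^{-\rho}\zeta_{t-j},\qquad 1<\rho<2,$$

with iid standard normal $\zeta_t$ and smooth, positive, non-proportional $a_0$ and $b$. The autocovariances are summable, and the oracle error is of exact order $n^{-1/2}$ at every point. Yet for dense designs of polynomial size the optimal width of an SCC has order

$$\frac1{\sqrt n\,\log(e+N/n^{2\rho-2})}.$$

Our main result attains this rate with estimated dependence, noisy pixels and possibly non-Gaussian innovations. It holds uniformly over a nonparametric class of models with finitely many innovations and asymptotically power-law coefficients.

The gain comes from the period before observation began. Two spatial averages of the images are driven by the same innovations, and one is approximately a fractional difference of the other. Subtracting the part of this difference that can be computed from the sample leaves the contribution of the earlier images. That contribution is essentially an analytic function of time. Continuing it analytically yields a weighted mean of order $n\log^2n$ unobserved time points.

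Several ingredients have precedents. Exact relations between components of a low-rank series are central to dynamic factor models (Lippi, Deistler and Anderson, 2022). Our preliminary estimates resemble the narrow-band regression of Robinson (1994). The stability of analytic continuation is reviewed by Trefethen (2020), and geophysicists infer pre-observational mean temperatures from borehole profiles (Harris and Chapman, 2001). Delaigle and Hall (2012) found another setting where functional data outperform finite-dimensional intuition. We know of no earlier SCC that converges faster than the oracle with unknown temporal dependence and positive long-run variance.

Section 2 gives the model and the estimator. Section 3 states the results, Section 4 discusses tuning, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and Estimation Method

### 2.1 Functional moving average model

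Write $\|g\|_s$ for the $W^{s,\infty}(\Omega)$ norm, and $\|g\|_s^2=\sum_k\|g_k\|_s^2$ for vector-valued $g$. Let

$$\xi_t(x)=\sum_{j\ge0}a_j(x)^\top\zeta_{t-j}, \tag{2.1}$$

where the $\zeta_t$ are iid vectors of dimension $q\le\infty$ with mean zero and identity covariance. The model is *diagonal* if $a_{j,k}(x)=\beta_{jk}\phi_k(x)$, as in Hu and Li (2024).

Put $A=\sum_ja_j$, so that the long-run covariance is $G(x,x')=A(x)^\top A(x')$. For $Z$ with iid standard normal coordinates, let $Q_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\sup_x|A(x)^\top Z|/G(x,x)^{1/2}$. The oracle SCC is

$$\overline m(x)\pm Q_{1-\alpha}G(x,x)^{1/2}n^{-1/2}.$$

Let $S$ fit a polynomial of degree $s-1$ by least squares on each triangle of a quasi-uniform triangulation of size $h$. Under the assumptions below, if $Nh^2\to\infty$,

$$\|Sg\|_\infty\le C\max_i|g(x_i)|,\qquad \|Sg-g\|_\infty\le Ch^s\|g\|_s,\qquad \mathbb E\|S(\sigma\varepsilon_t)\|_\infty^2\le \frac{C\log N}{Nh^2}. \tag{2.2}$$

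Any linear smoother with these properties may be used. Unless stated otherwise, $h^2=N^{-1}\log^4n$.

### 2.2 Memory-corrected estimator

Let $q<\infty$ and $d=\rho-1$. Fix $\eta\in(0,1/4)$ and put $\mathcal D=[2\eta,1-2\eta]$. For a tuning sequence $D=D_n\to\infty$, define

$$p=D^{\eta/2},\qquad r=\lfloor(\eta^2/3)\log D\rfloor,\qquad K=(r/36)^2.$$

Choose weights $\psi_i\in\mathbb R^{2q}$ and write $\Psi g=\sum_i\psi_ig(x_i)$. Split $\Psi Y_t$ into two $q$-vectors $y_t$ and $z_t$. Let $\mu=\mathbb Ey_t$, $\Delta X_t=X_t-X_{t-1}$ and $\lambda(\omega)=1-e^{-\mathrm i\omega}$.

**Step 1: learning the dependence.** Fix real orthonormal $f_1,\dots,f_q\in C_c^\infty(0,1)$. For a $q$-variate series $X$, let $J_X(\omega)$ be the matrix with $l$th column

$$n^{-1/2}\lambda(\omega)^{-1}\sum_tf_l(t/n)e^{-\mathrm it\omega}\Delta X_t.$$

Put $\widehat T_j=J_z(jp/n)J_y(jp/n)^{-1}$ for $j=1,2$. Let $\widehat d$ be the point of $\mathcal D$ nearest to $\log_2(\|\operatorname{Im}\widehat T_2\|/\|\operatorname{Im}\widehat T_1\|)$, and set

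$$\widehat U=\operatorname{Re}\widehat T_1-\cot(\pi\widehat d/2)\operatorname{Im}\widehat T_1,\qquad \widehat V_n=\frac{\operatorname{Im}\widehat T_1}{p^{\widehat d}\sin(\pi\widehat d/2)}.$$

**Step 2: averaging the unobserved past.** Write $(1-w)^{1+d}=\sum_j\kappa_j(d)w^j$ and

$$F_t=\widehat V_n^{-1}\Delta(z_t-\widehat Uy_t)-n^{\widehat d}\sum_{j=0}^{t-1}\kappa_j(\widehat d)y_{t-j}.$$

This statistic mimics $n^d\sum_{u\ge0}\kappa_{t+u}(d)y_{-u}$.

Let $(\sin\sqrt w/\sqrt w)^6=\sum_lc_lw^l$. For $d\in\mathcal D$, let $\gamma_d(t)$ be the product of $\{1-36^2(t-1/2)^2\}_+^4$ and the unique polynomial of degree at most $r$ for which

$$\int\gamma_d(t)(t-\tfrac12)^l\,dt=M_l(d):=\Gamma(-1-d)\,c_lK^{1+d+l}\Big/\binom{-2-d}{l},\qquad 0\le l\le r. \tag{2.3}$$

With $v_u(d)=n^d\sum_t\gamma_d(t/n)\kappa_{t+u}(d)$ for $u\ge0$, define

$$\widehat\mu=\sum_t\gamma_{\widehat d}(t/n)F_t\Big/\sum_{u\ge0}v_u(\widehat d).$$

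The denominator reduces to a finite sum because $\sum_j\kappa_j=0$.

**Step 3: correcting the image.** Form $n_B=\lfloor n/B\rfloor$ consecutive batches of length $B=\lfloor\sqrt n\rfloor$. For any series $X$, let $\check X_j$ be $\sqrt B$ times the deviation of the $j$th batch mean from the average batch mean. Put

$$\widehat\Sigma=n_B^{-1}\sum_j\check y_j\check y_j^\top,\qquad \widehat L(x)=n_B^{-1}\sum_j(S\check Y_j)(x)\,\check y_j^\top\widehat\Sigma^{-1}.$$

With bars denoting averages over $1\le t\le n$, the estimator is

$$\widehat m(x)=(S\overline Y)(x)-\widehat L(x)(\overline y-\widehat\mu). \tag{2.4}$$

It is set to zero if any step is undefined. Let $\widehat G(x,x')=\widehat L(x)\widehat\Sigma\widehat L(x')^\top$, and let $\widehat Q_{1-\alpha}$ be the quantile $Q_{1-\alpha}$ computed for covariance $\widehat G$. Finally, define the effective sample size

$$n^*(d)=nK\,\frac{(\int_0^\infty\Phi_d)^2}{\int_0^\infty\Phi_d^2},\qquad \Phi_d(x)=x^{1-d}\sin^6(x^{-1/2}).$$

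Note that $n^*(d)\asymp n\log^2D$ uniformly on $\mathcal D$.

## 3. Main Results

### 3.1 Technical assumptions

Fix an integer $s\ge2$ and a constant $C_0$.

**(A1)** $\Omega$ is a bounded polygonal Lipschitz domain, possibly with holes, and the pixels are the points of a square lattice in $\Omega$. Moreover, $\|m\|_s\le C_0$ and $n^{1/s}\log^6n\le N\le n^{C_0}$.

**(A2)** The $\varepsilon_{t,i}$ are iid standard normal and independent of $\{\zeta_t\}$, and $C_0^{-1}\le\sigma\le C_0$.

**(A3)** For some $\rho>1$, $\|a_j\|_s\le C_0(1+j)^{-\rho}$. Also $G(x,x)\ge C_0^{-1}$ on $\Omega$.

**(A4)** The dimension $q$ is finite and known, $\mathbb E|\zeta_t|^4\le C_0$, and $d=\rho-1\in\mathcal D$. For some function $b$,
$$\|a_j-j^{-\rho}b\|_s\le C_0j^{-\rho-\eta},\qquad j\ge1.$$

**(A5)** $\sum_i|\psi_i|^2\le C_0/N$. The $2q\times2q$ matrix
$$\Psi(A^\top,b^\top)=\begin{pmatrix}P_1&R_1\\P_2&R_2\end{pmatrix}$$
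and its $q\times q$ block $P_1$ have inverses of norm at most $C_0$.

Assumption (A1) is the usual dense regime, up to logarithms. Assumption (A3) is polynomial decay without diagonality. Assumption (A4) describes a dynamic factor model whose coefficients are specified only at long lags. Assumption (A5) can be arranged whenever the $2q$ components of $A$ and $b$ are linearly independent; see Section 4. Diagonal models are a degenerate case in which it fails.

### 3.2 Asymptotic properties of $\widehat m$

**Theorem 1.** *Assume (A1)–(A5), $D\to\infty$ and $D\le\min(n,Nn^{2-2\rho})$. Then*

$$\sup_{x\in\Omega}\left|n^*(d)^{1/2}\{\widehat m(x)-m(x)\}-A(x)^\top Z_n\right|=o_p(1),$$

*where $Z_n$ is a linear function of $\{\zeta_t:t\le0\}$ that converges in law to $N(0,I_q)$. This holds uniformly over all means, coefficients and innovation laws that satisfy the assumptions with the same constants.*

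**Corollary 1.** *Under the same conditions, and with the same uniformity,*

$$\widehat m(x)\pm\widehat Q_{1-\alpha}\,\widehat G(x,x)^{1/2}\,n^*(\widehat d)^{-1/2},\qquad x\in\Omega, \tag{3.1}$$

*has simultaneous coverage tending to $1-\alpha$. The ratio of its width to that of the oracle SCC is of order $1/\log D$ in probability, uniformly in $x$.*

**Remark 1.** The corridor has the oracle's shape, with $n$ replaced by $n^*$. The innovations that arrived during the observation period make no first-order contribution to the error. Because the result is uniform in $m$, it is not a superefficiency effect of Hodges type.

### 3.3 Optimality and the second phase transition

Fix $\alpha\in(0,1)$ and the laws of the fields and errors. Let $w_n$ be the infimum of those $w$ for which some estimator $\widetilde m$ satisfies

$$\inf_{\|m\|_s\le C_0}\mathbb P_m\left\{|\widetilde m(x)-m(x)|\le w\,G(x,x)^{1/2}\ \text{for all }x\in\Omega\right\}\ge1-\alpha.$$

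Here the estimator may use the true coefficients and $\sigma$.

**Theorem 2.** *Assume (A1)–(A5), Gaussian innovations, and that $\|a_j-j^{-\rho}b\|_s$ decays faster than every power of $j$. Then*

$$w_n\asymp\frac1{\sqrt n\,\log(e+Nn^{2-2\rho})}.$$

*The lower bound does not need (A4) or (A5), and holds for all $\rho>1$ and $q\le\infty$.*

Thus Theorem 1, with the largest admissible $D$, gives the minimax rate over any class that satisfies its assumptions and contains one such process. Knowing the dependence would not improve this rate. The next theorem covers arbitrary coefficients.

**Theorem 3.** *Assume (A1)–(A3) and Gaussian innovations, with $q\le\infty$.*

*(a) If $N=o(n^{2\rho-2})$, then $\sqrt n\,w_n\to Q_{1-\alpha}$. The same holds for every $N$ in (A1) if the model is diagonal and no $\sum_j\beta_{jk}e^{-\mathrm ij\theta}$ has a real zero.*

*(b) In all cases, $w_n\ge c\,\{n+(Nn^3)^{1/(2\rho+1)}\}^{-1/2}$ for some $c>0$ and all large $n$.*

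*(c) For each $\rho>1$ there is a fixed process with $q=1$, satisfying (A3) for some constant, for which*

$$w_n\le C\left(\frac{\log^{2s+2}n}{Nn^3}\right)^{1/(4\rho+2)}+C\left(\frac{\log n}{nN}\right)^{s/(2s+2)}.$$

**Remark 2.** If $\rho\ge1+1/(2s)$ and $N\ge n^{2\rho-2}$, the first term in (c) dominates up to logarithms, so (b) is sharp up to logarithms. Part (a) proves that the oracle width is optimal in Gaussian diagonal models without spectral zeros.

### 3.4 Extension to full-rank backgrounds

The oracle can also be improved when the innovations are infinite-dimensional. Add to (1.1) an independent series $\xi_t'$ of the form (2.1), of any rank, with $\sum_j\|a_j'\|_{s+2}<\infty$. With $\|\cdot\|_{\rm F}$ the Frobenius norm, put

$$\nu^2=\sum_i|\psi_i|^2+\Big(\sum_j\|\Psi a_j'^{\top}\|_{\rm F}\Big)^2. \tag{3.2}$$

**Theorem 4.** *Assume (A1)–(A5) for $\xi_t$, with the bound on $\sum_i|\psi_i|^2$ replaced by $|\Psi g|\le C_0\|g\|_s$ for all $g$. If $D\to\infty$ and $D\le\min(n,\nu^{-2}n^{2-2\rho})$, then*

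$$\|\widehat m-m-\overline{\xi'}\|_\infty=o_p(n^{-1/2}).$$

The oracle error is now $\overline\xi+\overline{\xi'}$, and $\widehat m$ removes its first term entirely.

**Remark 3.** Suitable weights exist, for example, when $A$ and $b$ are $C^{s+1}$ on each side of a known vertical line across which $\partial_1^s(A,b)$ jumps. At each of $2q$ points of the line, fit polynomials of degree $s$ on two discs of radius $\ell$, one on each side. Let $\Psi$ record the differences of their derivatives $\partial_1^s$. Then $\Psi$ is bounded on $W^{s,\infty}$, and $\Psi(A^\top,b^\top)$ tends to the matrix of jumps, which we require to be invertible together with its first block. Moreover, $\nu^2\le C(\ell^2+N^{-1}\ell^{-2s-2})$. With $\ell=N^{-1/(2s+4)}$, the theorem applies once $N/n^{(2s+4)(\rho-1)}\to\infty$.

## 4. Implementation

**Spatial weights.** Draw $2q$ independent continuous Gaussian fields with full support, collect them in $\psi$, and put $\psi_i=\psi(x_i)/N$. If the components of $A$ and $b$ are linearly independent, the matrix in (A5) converges to one with iid nondegenerate Gaussian rows. Hence (A5) holds almost surely, for some constant and all large $N$.

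**Tuning.** An upper bound on $\rho$ suffices to check that $D$ is admissible. If $N\ge n^2$, then $D=n^{4\eta}$ is admissible for every $d\in\mathcal D$. This single choice gives the rate $(\sqrt n\log n)^{-1}$ without knowledge of $\rho$.

**Percentile.** Since $\widehat G$ has rank at most $q$, the quantile $\widehat Q_{1-\alpha}$ can be simulated from $q$-dimensional normal vectors.

## 5. Concluding Remarks

For dependent images, agreement with the oracle and optimality are different properties. In Gaussian moving averages they coincide when $N=o(n^{2\rho-2})$. Above this threshold, under (A4) and (A5), a feasible corridor has vanishing width relative to the oracle.

The results have limits. The corridor (3.1) relies on (A4) and (A5), and is not claimed to be valid for independent or diagonal series. The feasible construction covers $1<\rho<2$ only, and the estimator in Theorem 3(c) uses known coefficients. The constants were chosen to simplify the proofs and are very conservative, so we claim no gain at practical sample sizes. The exact constant in Theorem 2 remains open.

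## Appendix: Proofs

Throughout, $n$ is large and $C$ is a generic constant. In S1–S3 the model may vary with $n$ subject to the assumptions, which gives the stated uniformity. Extend the errors to all $t\in\mathbb Z$. The *spectrum* of a vector-valued or $W^{2,2}(\Omega)$-valued series means the trace of its spectral density on $[-\pi,\pi]$. Recall that $\|g\|_\infty\le C\|g\|_{W^{2,2}}$.

### S1. Preliminaries

Each triangle contains a disc of radius of order $h$, and hence order $Nh^2$ pixels. For polynomials of degree below $s$, the supremum on the triangle is comparable to the root mean square over its pixels. This gives the first bound in (2.2). The second follows by Taylor expansion, and the third by the maximal inequality for $O(N)$ Gaussian coefficients.

Put $\nu=N^{-1/2}$ and $\epsilon=D^{-\eta^2}$. The tuning gives

$$\max\{pn^{-\eta},\ \nu n^d,\ p^{d-1}\}\le\epsilon,\qquad 7^r\epsilon\le(7e^{-3})^r\le2^{-r}. \tag{S.1}$$

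The coefficients $\pi_j$ of $(1-w)^d$ sum to zero and satisfy $\Gamma(-d)\pi_j=j^{-\rho}+O(j^{-\rho-1})$. Thus the functions $a_j-\Gamma(-d)\pi_jb$ sum to $A$ and have norm $O\{(1+j)^{-\rho-\eta}\}$. Since $d+\eta\le1-\eta$,

$$\Big\|\sum_ja_je^{-\mathrm ij\theta}-A-\Gamma(-d)\lambda(\theta)^db\Big\|_s\le C|\theta|^{d+\eta}. \tag{S.2}$$

Define

$$U=P_2P_1^{-1},\qquad V=\Gamma(-d)(R_2-UR_1)P_1^{-1},\qquad V_n=n^{-d}V,\qquad L=A^\top P_1^{-1}.$$

By (A5) and the Schur complement formula, $U$, $V$ and $V^{-1}$ are bounded. Let $y^\circ,z^\circ$ be the centred versions of $y,z$, and put

$$e_t=z_t^\circ-Uy_t^\circ-V\Delta^dy_t^\circ,\qquad \xi_t^\perp=\xi_t-Ly_t^\circ.$$

By (S.2), the constant and $\lambda^d$ terms cancel in the transfer function of $e_t$, and $2d\ge d+\eta$. The noise in $(y,z)$ has spectrum $O(\nu^2)$. We obtain the following bounds on spectra:

$$y^\circ:\ C;\qquad e:\ C(|\theta|^{2d+2\eta}+\nu^2);\qquad y^\circ-P_1\zeta\ \text{ and }\ \xi^\perp:\ C(|\theta|^{2d}+\nu^2). \tag{S.3}$$

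### S2. Estimating $\mu$

**Lemma 1.** *Uniformly in $d\in\mathcal D$, $\|\partial_d^j\gamma_d\|_{C^3}\le C7^r$ for $j\le2$, and*

$$v_u(d)=\frac1{nK}\Phi_d\Big(\frac{u/n+1/2}{K}\Big)+O\Big\{\frac{2^{-r}}{n(1+u/n)^2}\Big\}. \tag{S.4}$$

*Consequently, with $v_{-1}=0$,*

$$\sum v_u=\int\Phi_d+o(1),\qquad nK\sum v_u^2=\int\Phi_d^2+o(1),$$
$$\max|v_u|\le \frac C{nK},\qquad nK\sum(v_u-v_{u-1})^2\to0.$$

*Proof.* We have $\sum|c_l|R^l\le e^{6\sqrt R}$ and $1\le|\binom{-2-d}{l}|\le(l+2)^2$. Since $6\sqrt{36K}=r$,

$$\sum_l36^l|M_l(d)|\le CK^2e^r.$$

The function $g(x)=\gamma_d(1/2+x/36)/36$ has moments $36^lM_l$ for $l\le r$. Let $\wp_j$ be the orthonormal polynomials for the weight $(1-x^2)^4$ on $[-1,1]$. Then

$$g(x)=(1-x^2)_+^4\sum_{j\le r}\wp_j(x)\int g\wp_j.$$

The $C^3[-1,1]$ norms of $\wp_j$ grow polynomially in $j$. Bernstein's growth inequality on the unit circle and Cauchy's estimate bound each coefficient of $\wp_j$ by $(1+\sqrt2)^j\|\wp_j\|_\infty$. Hence

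$$\|\gamma_d\|_{C^3}\le Cr^C\{(1+\sqrt2)e\}^r\le C7^r.$$

Differentiating $M_l$ twice in $d$ adds only a factor polynomial in $r$, which proves the first claim.

For $x\ge0$ and $|t-1/2|\le1/36$,

$$(t+x)^{-2-d}=\sum_{l\ge0}\binom{-2-d}{l}(t-\tfrac12)^l(x+\tfrac12)^{-2-d-l},$$

while

$$K^{-1}\Phi_d\{(x+\tfrac12)/K\}=\sum_{l\ge0}c_lK^{1+d+l}(x+\tfrac12)^{-2-d-l}.$$

Integrate the first series against $\gamma_d/\Gamma(-1-d)$. By (2.3), its terms with $l\le r$ equal those of the second. After division by $(x+1/2)^{-2-d}$, the two tails are at most $C7^r\sum_{l>r}(l+2)^218^{-l}$ and $K^2e^r18^{-r}$. Both are $O(2^{-r})$.

Next, $\kappa_j=j^{-2-d}\{1+O(1/j)\}/\Gamma(-1-d)$. Replacing $\kappa_j$ by its leading term, and the sum over $t$ by an integral, changes $nv_u$ by $O\{7^rn^{-1}(1+u/n)^{-2}\}$. Together with (S.1), this proves (S.4).

The $\Phi_d$ are uniformly equicontinuous, vanish at zero, and are bounded by $\min(1,x^{-2})$. The first three consequences follow by Riemann summation and $K2^{-r}\to0$. The last follows from $\sum|v_u|\le C$ and $nK\max|v_u-v_{u-1}|\to0$. ∎

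**Lemma 2.** *The quantities $\widehat d-d$, $n^d(\widehat U-U)$ and $\widehat V_n^{-1}V_n-I_q$ are all $O_p(\epsilon)$.*

*Proof.* Let $\omega\in\{p/n,2p/n\}$. In the spectral representation of $X$, the $l$th column of $J_X(\omega)$ has multiplier

$$\frac{\lambda(\theta)}{\lambda(\omega)}\,n^{-1/2}\sum_tf_l(t/n)e^{\mathrm it(\theta-\omega)}.$$

For $|\theta-\omega|\le\pi$, put $x=n|\theta-\omega|$. The first factor is $1+O(x/p)$. By summation by parts, the squared modulus of the second is at most $Cn(1+x)^{-8}$. Also $|\lambda(\theta)^d-\lambda(\omega)^d|\le C\omega^{d-1}x/n$. Integrating against (S.3) gives

$$J_{\Delta^dy^\circ}-\lambda(\omega)^dJ_y=O_p(n^{-d}p^{d-1}),\qquad J_e=O_p(\omega^{d+\eta}+\nu),\qquad J_y=P_1W+o_p(1),$$

where $W$ has columns $n^{-1/2}\sum_tf_l(t/n)e^{-\mathrm it\omega}\zeta_t$.

Since $\omega\to0$ and $n\omega\to\infty$, Lyapunov's theorem shows that $W$ converges to a matrix of iid standard complex normal variables. Thus $J_y^{-1}=O_p(1)$. Using $\lambda(\omega)^d=\omega^de^{\mathrm i\pi d/2}\{1+O(\omega)\}$ and (S.1),

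$$\widehat T_j=U+V_n(jp)^de^{\mathrm i\pi d/2}+O_p(n^{-d}\epsilon),\qquad j=1,2.$$

Taking imaginary parts gives $\widehat d-d=O_p(\epsilon p^{-d})$. Substitution in the definitions of $\widehat U$ and $\widehat V_n$ gives the other claims, because $p^{-d}\log p$ is bounded. ∎

**Lemma 3.** *Let $Z_n=\sum_uv_u(d)\zeta_{-u}/\|v(d)\|_2$. Then $Z_n$ converges in law to $N(0,I_q)$, and*

$$n^*(d)^{1/2}(\widehat\mu-\mu)=P_1Z_n+o_p(1).$$

*Proof.* Step 1 is unaffected by adding constants to $y$ and $z$. Adding $c$ to $y$ adds $c$ to $\widehat\mu$, since $\sum\kappa_j=0$, and adding a constant to $z$ has no effect. We may therefore assume that both series are centred.

For $d'\in\mathcal D$, put

$$\Lambda_X(d')=\sum_t\gamma_{d'}(t/n)\Delta X_t,\qquad H(d')=n^{d'}\sum_t\gamma_{d'}(t/n)\sum_{j<t}\kappa_j(d')y_{t-j}.$$

The numerator of $\widehat\mu$ equals

$$\widehat V_n^{-1}\{(U-\widehat U)\Lambda_y(\widehat d)+\Lambda_e(\widehat d)\}+\widehat V_n^{-1}V_n\,n^d\Lambda_{\Delta^dy}(\widehat d)-H(\widehat d). \tag{S.5}$$

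Let $\widetilde\gamma(\theta)=\sum_t\gamma_{d'}(t/n)e^{\mathrm it\theta}$. By Lemma 1, $\widetilde\gamma$ and its first two derivatives in $d'$ are bounded by $C7^rn(1+n|\theta|)^{-3}$. By (S.1) and (S.3), the variables

$$\Lambda_y(d'),\qquad n^d\Lambda_{\Delta^dy}(d'),\qquad \epsilon^{-1}n^d\Lambda_e(d')$$

and their first two derivatives in $d'$ have $L^2$ norm at most $C7^rn^{-1/2}$.

The same is true of $H(d')$. Its coefficients on $y_1,\dots,y_n$ are the restriction of a sequence with Fourier transform $\widetilde\gamma\,\lambda\,(n\lambda)^{d'}$. Differentiation introduces only powers of $\log(n\lambda)$. Parseval's identity and the bounded spectrum of $y$ give the bound.

Now use $\sup_{\mathcal D}|f|\le C\int_{\mathcal D}(|f|+|f'|)$. It shows that these four processes and their first derivatives are $O_p(7^rn^{-1/2})$ uniformly on $\mathcal D$. By Lemma 2 and the mean value theorem, (S.5) equals

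$$n^d\Lambda_{\Delta^dy}(d)-H(d)+O_p(7^r\epsilon n^{-1/2})=\sum_{u\ge0}v_u(d)y_{-u}+O_p(2^{-r}n^{-1/2}).$$

The remainder is $o_p(\|v\|_2)$, since $\|v\|_2\asymp n^{-1/2}/r$.

By (S.3) and Hölder's inequality, $\sum v_u(y_{-u}-P_1\zeta_{-u})$ has second moment at most

$$C\left(\|v\|_2^{2-2d}\|\Delta v\|_2^{2d}+\nu^2\|v\|_2^2\right)=o(\|v\|_2^2).$$

The denominator of $\widehat\mu$ is $\int\Phi_d+o_p(1)$, so the expansion follows from Lemma 1. Finally, $\max|v_u|/\|v\|_2\to0$, and Lyapunov's theorem applies to $Z_n$. ∎

### S3. Proofs of Theorem 1, Corollary 1 and Theorem 4

**Proof of Theorem 1.** Write

$$SY_t=Sm+(SL)y_t^\circ+\varrho_t,\qquad \varrho_t=S\xi_t^\perp+S(\sigma\varepsilon_t).$$

Integrate (S.3) against the Fejér kernel and use (2.2). For a sum over any $T\ge B$ consecutive times,

$$\mathbb E\Big\|T^{-1/2}\sum_t\varrho_t\Big\|_\infty^2\le C(T^{-\eta}+\nu^2+\log^{-3}n)=O(\log^{-3}n). \tag{S.6}$$

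Likewise, $\check y_j-P_1\check\zeta_j\to0$ in $L^2$, uniformly in $j$. The normalized batch sums of $\zeta$ are iid with bounded fourth moments, so $\widehat\Sigma=P_1P_1^\top+o_p(1)$. By Cauchy–Schwarz,

$$\|\widehat L-SL\|_\infty^2\le\|\widehat\Sigma^{-1}\|\,n_B^{-1}\sum_j\|\check\varrho_j\|_\infty^2=O_p(\log^{-3}n).$$

In particular, $\|\widehat L-L\|_\infty=o_p(1)$. From (2.4),

$$\widehat m-m=(Sm-m)+\overline\varrho+(SL-\widehat L)\overline{y^\circ}+\widehat L(\widehat\mu-\mu). \tag{S.7}$$

By (A1), $h^s\le n^{-1/2}\log^{-2}n$. Hence the first three terms are uniformly $O_p(n^{-1/2}\log^{-3/2}n)$. They are negligible because $n^*\le Cn\log^2n$. Lemma 3 and $LP_1=A^\top$ complete the proof. ∎

**Proof of Corollary 1.** The distribution function of a nondegenerate continuous seminorm of a centred Gaussian element of $C(\overline\Omega)$ is log-concave and lies strictly between 0 and 1 on $(0,\infty)$. It is therefore continuous and strictly increasing there.

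By compactness, every sequence of models has a subsequence along which $A$ converges uniformly and $P_1$ converges. Along it, $\widehat L\widehat\Sigma^{1/2}$ and $L(P_1P_1^\top)^{1/2}$ have the same uniform limit in probability. Thus $\widehat G-G\to0$ uniformly and $\widehat Q_{1-\alpha}-Q_{1-\alpha}\to0$, both in probability. Lemma 2 gives $n^*(\widehat d)/n^*(d)\to1$. Theorem 1 and Slutsky's lemma now give both claims. ∎

**Proof of Theorem 4.** Treat $\Psi\xi_t'$ as part of the noise in $(y,z)$. With $\nu$ from (3.2), relations (S.1)–(S.3) hold unchanged, and so do Lemmas 1–3. The bound in (S.6) is now $o(1)$.

The expression for $\widehat L$ gains the term $n_B^{-1}\sum_j(S\check\xi_j')\check y_j^\top\widehat\Sigma^{-1}$. Since $\mathbb E\|\check\xi_j'\|_{W^{2,2}}^2\le C$, replacing $\check y_j$ by $P_1\check\zeta_j$ changes it by $o_p(1)$. Conditioning on $\xi'$ shows that $n_B^{-1}\sum_j\check\xi_j'\check\zeta_j^\top$ has second moment $O(1/n_B)$ in $W^{2,2}$. Hence $\|\widehat L-SL\|_\infty=o_p(1)$ still holds.

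The right side of (S.7) gains $S\overline{\xi'}$, and all its other terms are $o_p(n^{-1/2})$. Finally,

$$\|S\overline{\xi'}-\overline{\xi'}\|_\infty\le Ch^s\|\overline{\xi'}\|_{W^{s+2,2}}=O_p(h^sn^{-1/2}).\qquad∎$$

### S4. Proofs of Theorems 2 and 3

From now on the process is fixed and Gaussian. Under (A1)–(A3),

$$\limsup\sqrt n\,w_n\le Q_{1-\alpha}. \tag{S.8}$$

Indeed, the transfer function is continuous at zero, so $\sqrt n(\overline\xi-A^\top\overline\zeta)\to0$ in mean square in $W^{2,2}$. By (2.2), $Sg\to g$ uniformly for every $g\in C(\overline\Omega)$. Thus $\sqrt n(S\overline Y-m)$ converges in law to $A^\top Z$, uniformly in $m$.

For a finite set $\mathcal J$ of coordinates, define $Q^{\mathcal J}$ like $Q_{1-\alpha}$, with numerator $\sum_{k\in\mathcal J}A_kZ_k$. It is positive if some $A_k\not\equiv0$ with $k\in\mathcal J$. It tends to $Q_{1-\alpha}$ as $\mathcal J$ exhausts the coordinates.

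**Lemma 4.** *For $k\in\mathcal J$, let $u^k\in\ell^2(\mathbb Z)$ and $g_k$ depend on $n$, with $\|g_k-A_k\|_s\to0$. Put*

$$\delta_n=\max_{k\in\mathcal J}\max_{1\le t\le n}\Big\|g_k-\sum_ju^k_{t-j}a_{j,k}\Big\|_\infty.$$

*If $T_n\to\infty$ and $\max_k\|u^k\|_2^2+C_0^2|\mathcal J|\,nN\delta_n^2\le T_n$, then $\liminf T_n^{1/2}w_n\ge Q^{\mathcal J}$.*

*Proof.* Consider $m=g_\vartheta:=\sum_k\vartheta_kg_k$. The data under $\vartheta$ arise from the data under zero by adding $\vartheta_ku_t^k$ to $\zeta_{t,k}$ and absorbing the remaining discrepancy into the errors. The Kullback–Leibler divergence is therefore at most $T_n|\vartheta|^2/2$. So this Gaussian linear model has information matrix at most $T_nI$.

Give $\vartheta$ the prior $N(0,MT_n^{-1}I)$, with $M$ fixed. Then $\|g_\vartheta\|_s\le C_0$ with probability tending to one. The posterior is Gaussian with covariance at least $\{T_n(1+1/M)\}^{-1}I$.

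Write $\|g\|_G=\sup_x|g(x)|/G(x,x)^{1/2}$. Given the data, $\mathcal C=\{\vartheta:\|\widetilde m-g_\vartheta\|_G\le w\}$ is convex, and $(\mathcal C-\mathcal C)/2\subset\{\vartheta:\|g_\vartheta\|_G\le w\}$. By log-concavity and symmetry of the centred posterior, followed by Anderson's inequality, the posterior probability of $\mathcal C$ is at most

$$\mathbb P\left[\|g_Z\|_G\le w\{T_n(1+1/M)\}^{1/2}\right].$$

For an admissible $w$ this is at least $1-\alpha-o(1)$. Let $n\to\infty$ and then $M\to\infty$. ∎

The next lemma is a discrete Nikolskii inequality. Its derivative bound is of the type proved for Müntz polynomials by Borwein, Erdélyi and Zhang (1994).

**Lemma 5.** *Let $M=4n$, $1\le R=O(\log n)$ and $\mathcal E=\operatorname{span}\{x^{-\rho-l}:0\le l<R\}$. Every $f\in\mathcal E$ satisfies*

$$\Big|\sum_{j\ge M}f(j)\Big|^2\le CnR^2\sum_{j\ge M}f(j)^2.$$

*Proof.* The functions $F(y)=e^{y/2}f(Me^y)$ form the span in $L^2(0,\infty)$ of $e^{-\tau_ly}$, where $\tau_l=\rho+l-1/2$. Let $\mathsf D$ be differentiation on this space, and let $\mathsf e$ represent evaluation at zero. Integration by parts gives $\mathsf D+\mathsf D^*=-\mathsf e\mathsf e^*$.

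In the Gram–Schmidt basis $\mathsf D$ is triangular, so its entries are bounded by $|\mathsf e_i\mathsf e_j|$. Hence $\|\mathsf D\|\le|\mathsf e|^2=2\sum\tau_l\le CR^2$.

Next, $\int e^{y/2}F\,dy=-\langle\mathsf z,F\rangle$ with $\mathsf z=(\mathsf D^*+1/2)^{-1}\mathsf e$. The identity for $\mathsf D+\mathsf D^*$ gives $|\mathsf z|^2=(1+\langle\mathsf e,\mathsf z\rangle)^2-1$. By the matrix determinant lemma,

$$|1+\langle\mathsf e,\mathsf z\rangle|=\left|\frac{\det(1/2-\mathsf D)}{\det(1/2+\mathsf D^*)}\right|=\prod_{l<R}\frac{\rho+l}{\rho+l-1}=\frac{\rho+R-1}{\rho-1}.$$

Returning to $f$, with norms in $L^2(M,\infty)$, we have shown that

$$\Big|\int_M^\infty f\Big|\le CR\sqrt M\,\|f\|,\qquad \|xf'\|\le CR^2\|f\|.$$

The sum of $f$ differs from its integral by at most $\int|f'|\le CR^2M^{-1/2}\|f\|$. The sum of $f^2$ differs from its integral by at most $CR^2M^{-1}\|f\|^2$. Since $R^2=o(M)$, the claim follows. ∎

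**Proof of Theorem 2.** For the upper bound, pass to subsequences. Use (S.8) when $Nn^{-2d}$ is bounded. When it tends to infinity, use Theorem 1 with $D=\min(n,Nn^{-2d})$; then $\log D\asymp\log(Nn^{-2d})$ by (A1).

For the lower bound, take $R=\lceil\log_2(e+Nn^{-2d})\rceil$ and $M=4n$. By Lemma 5 and the Riesz representation theorem, there is a sequence $(\varpi_j)_{j\ge M}$ with

$$\|\varpi\|_2^2\le CnR^2,\qquad \sum_{j\ge M}(1-\varpi_j)f(j)=0\quad\text{for all }f\in\mathcal E.$$

Set $u_t=1$ for $-M<t\le n$, $u_{-j}=\varpi_j$ for $j\ge M$, and $u_t=0$ for $t>n$. For $1\le t\le n$,

$$A-\sum_ju_{t-j}a_j=\sum_{j\ge M}(1-\varpi_j)a_{t+j}.$$

Since $t/j\le1/4$, the binomial expansion shows that $(t+j)^{-\rho}$ differs from an element of $\mathcal E$ by at most $C2^{-R}j^{-\rho}$. By Cauchy–Schwarz, the power-law part of the last sum is at most $CR2^{-R}n^{-d}$. The remaining part decays faster than every power of $n$.

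Apply Lemma 4 with a single $k$ such that $g_k=A_k\not\equiv0$. We have $nN\delta_n^2\le CnR^2$, so $T_n=CnR^2$ is admissible. Hence $w_n\ge c/(\sqrt nR)$. ∎

**Proof of Theorem 3.** (a) Take $g_k=A_k$, and let $u^k$ be the indicator of $(-\tau n,n]$ for a fixed $\tau>0$. Then $\delta_n\le C(\tau n)^{-d}$. If $N=o(n^{2d})$, Lemma 4 applies with $T_n=n\{1+\tau+o(1)\}$. Let $\tau\downarrow0$, let $\mathcal J$ increase, and use (S.8).

In the diagonal case put $\beta_k(\theta)=\sum_j\beta_{jk}e^{-\mathrm ij\theta}$. Obtain $u^k$ by applying the filter $\beta_k(0)/\beta_k(\theta)$ to the indicator of $[1,n]$. Then $\delta_n=0$, and $\|u^k\|_2^2/n\to1$ by Fejér's theorem. The conclusion follows in the same way.

(b) For an integer $T\ge n$, let $u^k$ be the indicator of $(-T,n]$ and let $g_k=\sum_{j\le T}a_{j,k}$. The discrepancy involves only lags $T<j<T+t$, so $\delta_n\le CnT^{-\rho}$. Lemma 4 applies with $T_n=2T+CNn^3T^{-2\rho}$. Choose $T=\lceil n+(Nn^3)^{1/(2\rho+1)}\rceil$.

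(c) Choose disjoint discs $O_0,O_1,\dots$ in $\Omega$, where $O_l$ has radius $c/(l+1)$. They fit when arranged in dyadic rows. For $l\ge1$, let $\chi_l\ge0$ be a rescaled smooth bump on $O_l$ of height $l^{-s}$, so that $\|\chi_l\|_s\le C$. With $K_l=2^l$, define

$$X_t^l=\sum_{j\ge1}(1-K_l^{-1})^{j-1}\zeta_{t-j},\qquad \xi_t=\zeta_t+\sum_{l\ge1}K_l^{-\rho}\chi_lX_t^l.$$

Then $A\ge1$ and $\|a_j\|_s\le C\sum_lK_l^{-\rho}e^{-(j-1)/K_l}\le Cj^{-\rho}$ for $j\ge1$, so (A3) holds. Also

$$\operatorname{Var}X_t^l\le K_l,\qquad X_{t+1}^l-X_t^l=\zeta_t-X_t^l/K_l.$$

Choose $I=O(\log n)$ with $K_I\asymp(Nn^3/\log^{2s+2}n)^{1/(2\rho+1)}$. In this proof, let $y_t$ be the pixel average of $Y_t$ on $O_0$, and let $\mu$ be its mean. For $l\le I$, subtract $y_t$ from the pixel average on $O_l$ and divide by the pixel average of $K_l^{-\rho}\chi_l$. The result $z_t^l$ is the sum of a constant, $X_t^l$, and white noise of variance at most $CK_l^{2\rho}l^{2s+2}/N$.

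Let a tilde denote the time average with weights $g_t\propto t(n-t)$, $0\le t\le n$. These satisfy $\sum g_t^2\le C/n$ and $\sum(\Delta g_t)^2\le C/n^3$. Summation by parts gives, for $l\le I$,

$$\widehat\mu_l:=\sum_{t=1}^{n-1}g_t(y_t-z^l_{t+1}+z_t^l)=\mu+\widetilde X^l/K_l+\epsilon_l,$$

$$\mathbb E\epsilon_l^2\le\frac C{nN}+\frac{CK_l^{2\rho}l^{2s+2}}{Nn^3}\le\frac C{K_I}.$$

In particular, $\mathbb E(\widehat\mu_I-\mu)^2\le C/K_I$. Estimate $\widetilde\xi$ by

$$\widehat\xi=\widetilde y-\widehat\mu_I+\sum_{l=1}^IK_l^{1-\rho}\chi_l\,(\widehat\mu_l-\widehat\mu_I).$$

Since $\sum_lK_l^{1-\rho}<\infty$ and $\sum_{l>I}K_l^{1/2-\rho}\le CK_I^{-1/2}$, we have $\mathbb E\|\widehat\xi-\widetilde\xi\|_\infty\le CK_I^{-1/2}$.

Finally, take $h=\{\log n/(nN)\}^{1/(2s+2)}$, for which $Nh^2\to\infty$ by (A1). By (2.2), uniformly in $m$,

$$\mathbb E\|S(\widetilde Y-\widehat\xi)-m\|_\infty\le CK_I^{-1/2}+C\{\log n/(nN)\}^{s/(2s+2)}.$$

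Markov's inequality completes the proof. ∎
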